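# TOO LATE TO TELL: HOW FAR AHEAD ENTROPY COLLAPSE CAN BE FORECAST IN MEAN-FIELD GRPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accuracy–entropy curves are used to extrapolate reinforcement learning runs, and within-group collisions have been proposed as a diversity monitor. We determine how far ahead such measurements can see in the single-prompt, clean-verifier mean-field model of group relative policy optimization (GRPO), with one logit per mode. A monitor samples groups of $G$ rollouts and learns their rewards and which rollouts in a group share a mode. It must predict accuracy or correct-mode collision, to a small constant error, $h$ time units ahead. In the worst case over finite-mode policies whose accuracy stays in a fixed range, $\exp(\Theta(\sqrt h))$ groups are necessary and sufficient for $2\le G\le h$. Thus $N$ groups of fixed size buy a warning time of order $\log^2N$, however long the run has been watched. For $G=h^\alpha$ with $1\le\alpha<3$, the cost is $\exp(h^{(3-\alpha)/4+o(1)})$, and it is polynomial at $G=h^3$. The lower bounds come from two explicit policies whose accuracy, entropy and collision curves nearly coincide during observation. One then collapses to a single correct mode, while the other keeps many forever.

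## 1 INTRODUCTION

Reinforcement learning with verifiable rewards tends to concentrate a model on a few correct solutions. *Winner-Take-All* (Anonymous, 2026), called WTA below, studies this effect in a mean-field model of GRPO. It expresses the accuracy–entropy trajectory through the initial mode probabilities and bounds the error of exponential and logistic approximations. It tests these forms by fitting the first 60% of a run and predicting the rest. It also recommends monitoring collision among the correct rollouts of each group.

These results do not yet give a forecasting guarantee. The initial probabilities are unobserved, and WTA's approximation bound assumes control of the slope throughout the window being predicted. Can those inputs be replaced by measurements from the past?

They can, but with groups of fixed size the price is exponential in the square root of the lead time. The obstruction arises inside WTA's own model, even for a forecaster who knows the dynamics exactly.

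**Relation to prior work.** The flow and its reciprocal solution are due to Rad et al. (2026). Cui et al. (2025) predict late accuracy from early accuracy–entropy fits, Ghosh et al. (2026) derive a reduced model of reward curves, and Huang et al. (2026) propose a gradient-based warning signal. We know of no earlier minimax bound for forecasting in this model.

Our tools come from distribution estimation. Matching moments to defeat collision statistics appears in Raskhodnikova et al. (2009). Kong & Valiant (2017) use Chebyshev constructions for spectrum estimation, and Jin et al. (2023) obtain exponential lower bounds for noisy moments. Our two node sets are the cycle spectra familiar from that line of work. The upper bounds use polynomial extrapolation, as in Demanet & Townsend (2019), and unbiased Poisson estimation of polynomials, as in Jiao et al. (2015) and Wu & Yang (2016). Here the distribution moves along a nonlinear flow, observation times are adaptive, and the group size may far exceed the number of matched moments.

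**Contributions.**

- **We construct two runs with nearly identical pasts and different outcomes.** Their final accuracies span almost the whole permitted range (Section 3).
- **We determine the worst-case cost of a forecast.** The bounds on $\log N$ match up to constants for $G\le h$. For $h\le G\le h^3$, they match up to a factor $(\log h)^{1/4}$ and an additive $O(\log h)$ (Section 4).
- **We derive consequences for fitting and monitoring.** Accuracy–entropy extrapolation can fail at superpolynomial precision, whereas clustering enough rollouts jointly gives forecasts from polynomially many samples (Section 5).

## 2 The collision flow and the forecasting problem

Fix a prompt with $K$ correct and $M$ incorrect modes, both finite. Let $R$ be the accuracy and $\ell=\log(R/(1-R))$. Let $y$ and $z$ be the conditional distributions on correct and incorrect modes, with collision probabilities $s_2=\sum_jy_j^2$ and $t_2=\sum_iz_i^2$. The policy is $\pi=(Ry,(1-R)z)$. The Shannon entropies of $y$ and $\pi$ are $H_y$ and $H_{\rm mode}$.

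With independent logits, a noiseless verifier and population advantages, GRPO follows

$$\dot y_j=\kappa y_j(y_j-s_2),\qquad \dot z_i=-\kappa z_i(z_i-t_2),\qquad \dot\ell=\kappa(s_2+t_2), \tag{2.1}$$

where $\kappa=\sqrt{R(1-R)}=1/(2\cosh(\ell/2))$. We absorb the learning rate into time. As $t\to\infty$, accuracy tends to one and $y$ becomes uniform on its initial maximizers (WTA, Theorem 3.1).

Fix $0<R_0<R_1<1$, with log-odds $\ell_0,\ell_1$, and put $\omega=e^{\ell_1-\ell_0}$. Let $\mathcal P_T$ contain all initial policies whose accuracy stays in $[R_0,R_1]$ during $[0,T]$. The numbers of modes are unrestricted.

A *group* consists of $G\ge2$ independent draws from $\pi(t)$. Its *pattern* records each reward and which draws share a mode. This is what perfect clustering within a group reveals. Modes are not matched across groups, and sampling does not disturb the flow.

A *monitor* with lead $h\le T/2$ sees patterns at adaptively chosen times in $[0,T-h]$. Its target is either $R(T)$ or $s_2(T)$. Let $N^*$ be the fewest groups with which some monitor is within $\delta$ of the target with probability at least $2/3$, for every policy in $\mathcal P_T$. The answer depends on the *effective lead*

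$$h_G=\min\big\{h,\ \sqrt{h^3/G}\big\}. \tag{2.2}$$

## 3 Two runs with nearly the same past

*Theorem* 3.1 (Twin trajectories). For every $\varepsilon>0$ there are $c,C>0$, depending only on $R_0,R_1,\varepsilon$, with the following property. Let $m\ge1$ be an integer, $h_G\ge Cm$ and $T\ge2h$. Put $\Delta=\exp(-c\sqrt{h_G/m})$. There are two policies in $\mathcal P_T$, with initial accuracy $R_0$ and the same $K,M\le CT$, such that:

(a) At every $t\le T-h$, their pattern laws differ by at most $\Delta$ in total variation. Their values of $R$ and $s_2$ differ by at most $\Delta$, and those of $H_y$ and $H_{\rm mode}$ by at most $\Delta\log K$. Both have $s_2(t)\le C/h$.

(b) The first has a unique leader, $R(T)=R_1$, and $\max_jy_j(T)\ge1-1/\omega-\varepsilon$.

(c) The second has $R(t)\le R_0+\varepsilon$ and $s_2(t)\le\varepsilon$ for $t\le T+m$. It has exactly $2m$ tied leaders, so $s_2(t)\le1/(2m)$ for all $t$.

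**Proof sketch.** The flow preserves the form $y_j\propto1/(x+d_j)$, with fixed offsets $d_j$ and decreasing $x$. The policies differ in $k\asymp\sqrt{h_G/m}$ offsets, whose first $k-1$ power sums agree. Only the first has an offset at zero, which triggers collapse as $x$ approaches zero. Before then, the pattern law is a symmetric holomorphic function of the $k$ offsets. A bound on its complex extension and the Schwarz lemma give (a). Appendix A contains the full proof.

The accuracy gap is a delay, since both runs eventually solve the prompt. The diversity gap is permanent. Exact ties matter only for that permanence: by continuity, the finite-time conclusions survive a sufficiently small perturbation.

## 4 The cost of a forecast

*Theorem* 4.1 (Forecasting complexity). Fix $0<\delta<(R_1-R_0)/2$ if the target is accuracy, or $0<\delta<(1-1/\omega)^2/2$ if it is collision. There are $c,C>0$, depending only on $R_0,R_1,\delta$, such that for $h\ge C$ and $T\ge2h$:

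(a) If $h_G\ge C$, then $\log N^*\ge c\sqrt{h_G}$.

(b) For every $G\ge2$, $\log N^*\le C\sqrt h$.

(c) If $h\le G\le h^3$, then $\log N^*\le C\big(\sqrt{h_G}\,(\log h)^{1/4}+\log h\big)$.

The range of $\delta$ for accuracy is optimal, because guessing the midpoint has error at most $(R_1-R_0)/2$.

**Proof of (a).** Take $m=1$ in Theorem 3.1, with $\varepsilon$ small enough that the two targets differ by more than $2\delta$. A successful monitor then has transcript laws at total variation distance at least $1/3$. Couple its two executions. While the transcripts agree, it requests the same time in both, and the next patterns disagree with probability at most $\Delta$. Hence $N^*\Delta\ge1/3$. □

**Proof sketch for (b) and (c).** The next $h$ time units are determined, to constant error, by $O(\sqrt h)$ moments of the correct block and a transform of the incorrect block. For (b), we recover these from the time dependence of $R$ and $s_2$. For (c), we use one checkpoint. Correlations within a pattern reveal the expected counts in a group $a$ times larger, at cost $G^{O(a)}$. Those counts yield the moments at cost $\exp(O((h_G^2/a)^{1/3}))$, and we optimize over $a$. Appendix B contains the full proofs.

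## 5 Implications for fitting and monitoring

WTA's held-out test predicts accuracy at a given future *entropy*. The construction also limits that task.

**Corollary 5.1** (Accuracy–entropy extrapolation)**.** *For large $T$, there are two policies with initial accuracy 5% whose $R$, $s_2$, $H_y$ and $H_{\rm mode}$ agree within $\exp(-cT^{1/4})$ on $[0,0.6T]$. Both later reach a common value of $H_y$, one with accuracy at most 10% and the other with accuracy above 99%.*

**Derivation.** Apply Theorem 3.1 with $R_0=0.05$, $R_1=0.1$, $G=2$, $h=0.4T$ and $m=\lceil\sqrt T\rceil$. Since $1-1/\omega=10/19$, a small $\varepsilon$ gives the first policy a leader of share at least $0.52$ at time $T$. For large $T$, it therefore satisfies

$$H_y(T)\le\log2+0.48\log K<\log(2m),\qquad H_y(0.6T)\ge\log(h/C)>\log(2m)+1.$$

So it crosses every entropy level in $[\log(2m),\log(2m)+1]$ with accuracy at most $0.1$. For the second policy, $H_y\downarrow\log(2m)$ while $R\to1$. □

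Theorem 4.1 also quantifies the value of pooling. With fixed $G$, the longest lead guaranteed by $N$ groups is $\Theta(\log^2N)$. Polynomially many groups suffice once $G\ge h^3/\log^3h$, and they can suffice only if $G$ is at least of order $h^3/\log^4h$. A group here is any set of rollouts clustered together. Pooling enough rollouts from one checkpoint *before* clustering therefore reduces the worst-case rollout cost from $\exp(\Theta(\sqrt h))$ to $h^{O(1)}$.

## 6 Discussion

These are worst-case results for one prompt under the population flow. They do not contradict successful empirical extrapolation of batch averages, and they do not cover shared parameters, training noise, or monitors that read logits. The upper bounds count samples and make no claim about computation. The factor $(\log h)^{1/4}$ in Theorem 4.1(c) remains open.

Within the model, measuring collision and forecasting it have very different costs. A constant number of groups estimates its present value to constant error. Predicting it $h$ units ahead takes $\exp(\Theta(\sqrt h))$ groups of the same fixed size.

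# A CONSTRUCTION OF THE TWIN TRAJECTORIES

In this appendix, $C$ and implied constants depend only on $R_0,R_1$. It suffices to prove Theorem 3.1 for small $\varepsilon$, with $O(\varepsilon)$ in place of $\varepsilon$. Tildes mark the second policy, and $\mathsf T_k$ is the Chebyshev polynomial of degree $k$.

## A.1 Setup

Given offsets $d_j\ge0$, put

$$W(x)=\sum_j\frac1{x+d_j},\qquad y_j=\frac1{(x+d_j)W(x)}.$$

Take $n$ equiprobable incorrect modes, and start at $x=x_0$ with accuracy $R_0$. Since $W'=-W^2s_2$, substitution shows that (2.1) is solved by $\dot x=-\kappa/W$, with

$$\ell(x)=\ell_0+\log\frac{W(x)}{W(x_0)}+\frac1n\int_x^{x_0}W,\qquad t(x)=\int_x^{x_0}2W\cosh(\ell/2). \tag{A.1}$$

For a constant $c_1\le1$ chosen in Section A.3, set

$$k=\big\lfloor c_1\sqrt{\varepsilon h_G/m}\big\rfloor,\qquad D=mk^2/\varepsilon\le c_1^2h_G,\qquad n=\lceil2T/\varepsilon\rceil.$$

The theorem's hypothesis lets us assume that $k$ and $h$ exceed any constant depending on $R_0,R_1,\varepsilon$. For $0\le j<k$, define

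$$u_j=D\sin^2\frac{\pi j}k,\qquad \tilde u_j=D\sin^2\frac{\pi(j+1/2)}k.$$

The first policy's offsets are the list $u$, then $m-1$ copies of the list $\tilde u$, then $n$ copies of the number $n$. The second policy replaces $u$ by $\tilde u$. Both use the same $x_0$, and $K=n+mk=O(T/\varepsilon)$.

The products $\prod_j(x+u_j)$ and $\prod_j(x+\tilde u_j)$ are the same multiple of $\mathsf T_k(1+2x/D)-1$ and $\mathsf T_k(1+2x/D)+1$, respectively. They differ only in their constant term. Hence every symmetric polynomial of degree below $k$ agrees at $u$ and $\tilde u$. The classical cosecant sums give

$$\sum_{j\ge1}\frac1{u_j}=\frac{k^2-1}{3D}\le\frac\varepsilon m,\qquad \sum_j\frac1{\tilde u_j}=\frac{k^2}D=\frac\varepsilon m. \tag{A.2}$$

## A.2 The two outcomes

**The first policy.** By (A.2),

$$|W(x)-1-1/x|\le\varepsilon\qquad(0<x\le2T). \tag{A.3}$$

For $x_0\in[1/\varepsilon,2T]$, let $x_*\in(0,x_0)$ be the unique solution of $\ell(x_*)=\ell_1$. We have $W(x_0)=1+O(\varepsilon)$ and $W(x_*)\le\omega W(x_0)\le2\omega$. The integral term in $\ell(x_*)$ is thus $O(\varepsilon)$, which gives

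$$W(x_*)=\omega+O(\varepsilon),\qquad 1/x_*=\omega-1+O(\varepsilon).$$

In particular, $x_*$ lies between two positive constants. On $[x_*,x_0]$ we have $1\le|t'(x)|\le C_0$ for a constant $C_0$, so

$$x_0-x_*\le t(x_*)\le C_0x_0.$$

By continuity, some $x_0\in[1/\varepsilon,2T]$ gives $t(x_*)=T$. Fix this choice. Then $R(T)=R_1$, and the unique leader has share $1/(x_*W(x_*))=1-1/\omega+O(\varepsilon)$. This proves (b).

**The second policy.** Put $b=m/(2\varepsilon)\le T$. By (A.2), every $\tilde u_j$ is at least $2b$. On $[-b,x_0]$, it follows that

$$\tilde W=1+O(\varepsilon),\qquad \tilde\ell=\ell_0+O(\varepsilon),\qquad \max_j\tilde y_j=O(\varepsilon). \tag{A.4}$$

We must show that $\tilde t(-b)\ge T+m$. Write $x=D\sinh^2\xi$ for $x>0$. The product formulas give $W-\tilde W=-E'$, where

$$E(x)=\log\frac{\mathsf T_k(1+2x/D)+1}{\mathsf T_k(1+2x/D)-1}=2\log\coth(k\xi),\qquad 0\le-xE'(x)=\frac{2k\tanh\xi}{\sinh2k\xi}\le1.$$

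Since $\mathsf T_k(1+s)\ge1+k^2s$ for $s\ge0$,

$$E(x_*)\le\log\big(1+m/(\varepsilon x_*)\big)\le C\log(m/\varepsilon).$$

On $[x_*,x_0]$, equation (A.1) gives $|\ell-\tilde\ell|\le C|E'|+C/x_0+E(x_*)/n$. Integrating, and using $x_0\le n$, yields

$$|T-\tilde t(x_*)|\le C\int_{x_*}^{x_0}\big(|W-\tilde W|+|\ell-\tilde\ell|\big)\le C\log(m/\varepsilon).$$

Moving from $x_*$ to $-b$ takes time at least $b$. For small $\varepsilon$, we have $b-C\log(m/\varepsilon)\ge m$ for every $m\ge1$. Thus (A.4) holds until time $T+m$.

The smallest offset is $\tilde u_0=\tilde u_{k-1}$, which occurs exactly $2m$ times. Hence $\tilde s_2\le\max_j\tilde y_j\le1/(2m)$ at all times. This proves (c).

## A.3 Agreement during observation

**Lemma A.1** (Symmetric functions)**.** *Let $f$ be symmetric and holomorphic near the polydisc $\{w\in\mathbb C^k:|w_j|\le8D\}$, with values in a finite-dimensional normed space. If $\|f\|\le Q$ there, then $\|f(u)-f(\tilde u)\|\le2Q\,8^{-k}$.*

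*Proof.* The homogeneous Taylor terms of $f$ are symmetric. Therefore $f(\zeta u)-f(\zeta\tilde u)$ vanishes to order $k$ at $\zeta=0$. It is bounded by $2Q$ for $|\zeta|\le8$. Divide by $\zeta^k$ and apply the maximum principle. □

Fix $t\le T-h$ and let $x$ be the first policy's position. Since $|t'|\le C_0$, we have $x\ge h/C_0$. Consequently,

$$D/x\le C_0c_1^2,\qquad GD^2/x^3\le C_0^3c_1^4. \tag{A.5}$$

Choose $c_1$ so that both are sufficiently small. In particular, $k^2\le D\le x/16$.

**Equal positions.** Replace the list $u$ by a complex vector $w$ in the polydisc, keeping $x$, $x_0$ and all other offsets fixed. Define $W_w,\ell_w,t_w,\pi(w)$ by the formulas of Section A.1. For $x'\in[x,x_0]$,

$$|W_w(x')-W_u(x')|+|\ell_w(x')-\ell_u(x')|\le CkD/x'^2.$$

The bound on the integral term of $\ell$ uses $n\ge x'$. These errors are small, so all the functions are holomorphic in $w$. Integration gives

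$$|t_w(x)-t_u(x)|\le CkD/x. \tag{A.6}$$

Write $\pi_i(w)=\pi_i(u)(1+e_i)$. The $k$ altered modes have total probability at most $2k/x$ and satisfy $|e_i|\le CD/x$. All other modes satisfy $|e_i|\le CkD/x^2$. Both vectors sum to one, so $\sum_i\pi_i(u)e_i=0$. Cauchy–Schwarz now gives

$$\sum_i|\pi_i(w)|\le\Big(1+\sum_i\pi_i(u)|e_i|^2\Big)^{1/2}\le\exp(CkD^2/x^3).$$

For each pattern, sum $\prod_{g=1}^G\pi_{i_g}(w)$ over the mode sequences having that pattern. Call the resulting vector $F(w)$. It is symmetric in $w$, and (A.5) gives

$$\|F(w)\|_1\le\Big(\sum_i|\pi_i(w)|\Big)^G\le e^k.$$

By Lemma A.1, the two pattern laws at position $x$ differ in $\ell^1$ by at most $2(e/8)^k\le2e^{-k}$.

The functions $R$ and $s_2$ are symmetric and bounded by $C$ on the polydisc. The two entropies are symmetric and bounded by $C\log K$. Their differences at position $x$ are therefore at most $C8^{-k}$ and $C8^{-k}\log K$, respectively.

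**Equal times.** Applying Lemma A.1 to $t_w(x)-t_u(x)$, with the bound (A.6), gives

$$|\tilde t(x)-t|\le C(kD/x)8^{-k}.$$

Between these two times the second policy stays at positions above $x/2$, because $|\dot x|\le1$. There $\max_j\tilde y_j\le C/x$ and $t_2=1/n\le1/x$. By (2.1), every $\log\tilde\pi_i$ and $\log\tilde y_j$ changes by at most

$$\sigma=CkDx^{-2}8^{-k}.$$

This changes $R$ and $s_2$ by $O(\sigma)$ and the entropies by $O(\sigma\log K)$. The relative entropy of one draw is $O(\sigma^2)$. By Pinsker's inequality and (A.5), the group law changes by at most $C\sqrt G\,\sigma\le C8^{-k}$.

Both policies also have $s_2\le\max_jy_j\le C/h$. Since $k\ge\frac12c_1\sqrt{\varepsilon h_G/m}$ is large, these bounds prove (a). □

# B FORECASTING UPPER BOUNDS

Constants now depend only on $R_0,R_1,\delta$, and $h$ is large. Each monitor estimates some statistics to precision $\gamma$ with probability at least $2/3$. It selects any policy in $\mathcal P_T$ consistent with the estimates and reports that policy's target value. It therefore suffices to compare two policies in $\mathcal P_T$ whose statistics differ by at most $2\gamma$.

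## B.1 Stability of the scalar solution

Restart the clock at $T-t_e$, where $t_e\in\{h,2h\}$. Let $q,r$ be the conditional distributions at the restart, and put

$$A(I)=\sum_j\frac{q_j}{1-Iq_j},\qquad B(U)=\sum_i\frac{r_i}{1+Ur_i}.$$

The reciprocal solution (Rad et al., 2026; WTA, Section 7.1) has $y_j\propto q_j/(1-Iq_j)$ and $z_i\propto r_i/(1+Ur_i)$. Its clocks start at zero and satisfy $\dot I=\kappa/A$ and $\dot U=\kappa/B$. Moreover,

$$\ell=\ell(0)+\log A(I)-\log B(U),\qquad \int_0^IA=\int_0^UB,\qquad s_2=A'/A^2. \tag{B.1}$$

Until time $t_e$, we have $1\le A\le\omega$ and $1/\omega\le B\le1$. Thus $A'\le\omega^2$, $A''\le2\omega^3$ and $|B'|\le1$. Both clocks have speed at least a constant $c_0\in(0,1]$, and they satisfy $I\le h$ and $U\le\omega h$. For two policies, set $I_1=\min\{I(t_e),\tilde I(t_e)\}\ge c_0h$.

**Lemma B.1** (Forecast stability)**.** *Suppose $\beta\le1$ bounds each of*

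$$h|\ell(0)-\tilde\ell(0)|,\qquad \int_0^{I_1}|A-\tilde A|,\qquad \int_0^{\omega h}|B-\tilde B|. \tag{B.2}$$

*Then the values of $R$ and $s_2$ at time $t_e$ differ by at most $C'\beta^{1/3}$, where $C'$ depends only on $R_0,R_1$.*

*Proof.* Compare the trajectories at equal $I\le I_1$. If $U\le\tilde U$, then (B.1) gives

$$\frac{\tilde U-U}\omega\le\int_U^{\tilde U}\tilde B=\int_0^I(\tilde A-A)+\int_0^U(B-\tilde B)\le2\beta.$$

The other case is symmetric, so $|U-\tilde U|\le2\omega\beta$.

Extend $\tilde B$ by one to negative arguments. It is monotone with values in $[0,1]$, and $dI/dU=B/A\le1$. Hence

$$\int_0^{I_1}|B(U)-\tilde B(\tilde U)|\,dI\le\beta+\int_0^\infty\big[\tilde B(U-2\omega\beta)-\tilde B(U+2\omega\beta)\big]dU\le(1+4\omega)\beta.$$

By (B.1), $\int_0^{I_1}|\ell-\tilde\ell|\,dI=O(\beta)$. Since $dt/dI=2A\cosh(\ell/2)$, the times at which the policies reach $I_1$ differ by $O(\beta)$.

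On an interval of length $s$, Taylor's theorem gives

$$\|f\|_\infty\le\|f\|_1/s+s\|f'\|_\infty,\qquad \|f'\|_\infty=O\big(\|f\|_1/s^2+s\|f''\|_\infty\big).$$

Take $s=c_0\beta^{1/3}$. Apply the first inequality to $\ell-\tilde\ell$ and both to $A-\tilde A$, noting that $d\ell/dI\le2\omega$. At $I_1$, the values of $\ell,A,A'$ differ by $O(\beta^{1/3})$, and hence so do $R$ and $s_2$. One policy reaches $I_1$ at time $t_e$. Since $R$ and $s_2$ are uniformly Lipschitz in time, the lemma follows. □

Fix $\beta=\min\{1,(\delta/C')^3\}$. We will verify (B.2) for each monitor.

## B.2 Reduction to low-degree polynomials

For $0<v<1$, define the polynomial of degree below $k$

$$\Pi_v(x)=\frac{1-\mathsf T_k(2x-1)/\mathsf T_k(2/v-1)}{1-vx}.$$

Since $\mathsf T_k(2/v-1)\ge\frac12e^{2k\sqrt{1-v}}$, on $[0,1]$ it satisfies

$$\Big|\frac1{1-vx}-\Pi_v(x)\Big|\le\frac{2e^{-2k\sqrt{1-v}}}{1-vx},\qquad |\Pi_v(x)|\le\frac2{1-v}. \tag{B.3}$$

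Put $L=I_1+1/\omega\le2h$. The bounds $A(I_1),\tilde A(I_1)\le\omega$ imply $q_j,\tilde q_j\le1/L$.

**Lemma B.2** (Degree $\sqrt h$ suffices)**.** *Let $k=\lceil\sqrt{8\omega h/\beta}\rceil$. Suppose every polynomial $\Pi$ of degree below $k$, bounded by one on $[0,1]$, satisfies*

$$\Big|\sum_jq_j\Pi(Lq_j)-\sum_j\tilde q_j\Pi(L\tilde q_j)\Big|\le h^{-3}. \tag{B.4}$$

*Then $\int_0^{I_1}|A-\tilde A|\le\beta$.*

*Proof.* Use (B.3) with $v=I/L$, for which $1/(1-v)\le\omega L$. This gives

$$|A(I)-\tilde A(I)|\le4\omega e^{-2k\sqrt{1-I/L}}+2\omega Lh^{-3}.$$

The integral is at most $2\omega L/k^2+4\omega/h\le\beta$. □

We keep this $k$ below and use two classical inequalities. A polynomial of degree at most $d$, bounded by one on $[0,1]$, is bounded by $(3+2\sqrt2)^d$ on the unit disc (Bernstein). Its coefficients are therefore at most $6^d$ in absolute value. Its $i$th derivative is at most $(2d^2)^i/i!$ on $[0,1]$ (the Markov brothers).

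## B.3 Small groups: proof of Theorem 4.1(b)

**Lemma B.3** (Moments from a window)**.** *Let $\mu,\tilde\mu$ be positive measures of mass at most one on $[0,1]$, and let $0<b\le1/2$. Suppose their transforms $\int(1-vx)^{-1}d\mu(x)$ differ by at most $\gamma'\le b^{2k}$ on $[0,b]$. Then every $\Pi$ as in Lemma B.2 satisfies*

$$\Big|\int\Pi\,d(\mu-\tilde\mu)\Big|\le3k\,216^k\sqrt{\gamma'}.$$

*Proof.* Let $\Delta_i\in[-1,1]$ be the difference of the $i$th moments, and put $\rho=\gamma'^{1/(2k)}\le b$. On $[0,\rho]$,

$$\Big|\sum_{i<2k}\Delta_iv^i\Big|\le\gamma'+2\rho^{2k}=3\gamma'.$$

The coefficient bound gives $|\Delta_i|\le3\cdot36^k\gamma'\rho^{-i}\le3\cdot36^k\sqrt{\gamma'}$ for $i<k$. Apply the coefficient bound once more, to $\Pi$. □

**The monitor.** Take $t_e=2h$, so that $[0,h]$ is observable. The first rollout is correct with probability $R$. The first two are correct and share a mode with probability $R^2s_2$. Both probabilities are uniformly Lipschitz in time. Hoeffding's inequality on a grid estimates them uniformly to precision $\gamma$ using $O(h\gamma^{-3}\log(h/\gamma))$ groups. Set $\gamma=e^{-C_2\sqrt h}$ with $C_2$ large.

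**The correct block.** Two consistent policies have $R$ and $s_2$ within $C\gamma$ on $[0,h]$. This verifies the first bound in (B.2). Since $\frac d{dt}\log A=\kappa s_2$, their values of $A$ at equal times differ by at most $Ch\gamma$. By (B.1), so do their values of $B$. Their clocks then differ by at most $Ch^2\gamma$. The derivative bounds on $A$ and $B$ yield

$$|A-\tilde A|,\ |B-\tilde B|\le Ch^2\gamma\qquad\text{on }[0,c_0h]. \tag{B.5}$$

The measure $\sum_jq_j\delta_{Lq_j}$ has transform $A(Lv)$. Lemma B.3 with $b=c_0/2$ gives (B.4) when $C_2$ is large.

**The incorrect block.** Put $U_0=c_0h/2$ and $v=1-U_0/U$. Then

$$\frac U{U_0}B(U)=\sum_i\frac{r_i/(1+U_0r_i)}{1-v/(1+U_0r_i)}.$$

This is a transform of the kind in Lemma B.3, and (B.5) controls it for $v\in[0,1/2]$. For $U\in[U_0,\omega h]$, the transform is bounded and $1-v$ is bounded below. Lemma B.3 and (B.3) give

$$|B-\tilde B|\le Ce^{-ck}+Ck\,216^kh\sqrt\gamma$$

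on that interval. Together with (B.5), this verifies the last bound in (B.2). The monitor uses $\exp(O(\sqrt h))$ groups. □

## B.4 Large groups: proof of Theorem 4.1(c)

Take $t_e=h$ and sample only at the restart. Set

$$\nu=\tfrac18G\min\{R_0,1-R_1\},\qquad a=\big\lceil\sqrt{h_G}\,(\log h)^{-3/4}\big\rceil,\qquad \log\frac1\gamma=C_3\big(a\log h+(h_G^2/a)^{1/3}\big),$$

with $C_3$ large. Then $\log(1/\gamma)=O(\sqrt{h_G}(\log h)^{1/4}+\log h)$, which is $o(G)$.

**The monitor.** For each group, draw an independent $Y\sim\mathrm{Poi}(\nu)$. Let $X_j$ count mode $j$ among the first $Y$ correct rollouts. For complex $|s|=1/(4\nu)$ and $|\zeta|=1$, compute

$$Z(s,\zeta)=\prod_j\big(1+s(\zeta^{X_j}-1)\big).$$

Set $Z=0$ if $Y>4\nu$ or if fewer than $4\nu$ rollouts are correct. This statistic depends only on $Y$ and the pattern, and $|Z|\le e^2$.

Without truncation, the counts would be independent Poisson variables and the mean would be

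$$\Psi(s,\zeta)=\prod_j(1+s\phi_j),\qquad \phi_j=e^{\nu q_j(\zeta-1)}-1.$$

Truncation changes the mean by at most $e^{-cG}\le\gamma/2$. Indeed, too few correct rollouts is exponentially unlikely, and

$$\mathbb E[(3/2)^Y;\,Y>4\nu]\le2^{-4\nu}\,\mathbb E\,3^Y=(e^2/16)^\nu.$$

As a bounded polynomial of degree at most $G$ in each variable, $Z$ is $O(G)$-Lipschitz in both angles. Hoeffding's inequality on a grid estimates $\Psi$ uniformly to precision $\gamma$ from $O(\gamma^{-2}\log(G/\gamma))$ groups. The monitor does the same for incorrect rollouts. It also estimates $R$, which verifies the first bound in (B.2).

**Enlarging the group.** Since $|\phi_j|\le2\nu q_j$, we have $\sum_j|s\phi_j|\le1/2$ and $|\log\Psi|\le\log2$. Two consistent policies therefore satisfy $|\log\Psi-\log\tilde\Psi|\le C\gamma$. Cauchy's coefficient estimate in $s$ gives

$$\Big|\sum_j\phi_j^l-\sum_j\tilde\phi_j^l\Big|\le Cl(4\nu)^l\gamma\qquad(l\ge1).$$

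Put $\nu'=a\nu$ and expand $(1+\phi_j)^a-1$ by the binomial theorem. The two functions

$$\sum_j\big(e^{\nu'q_j(\zeta-1)}-1\big) \tag{B.6}$$

then differ by at most $\gamma'=CaG^a\gamma$ on the unit circle, and hence on the unit disc. The same holds for the incorrect block.

**The correct block.** Let $\rho_l=\sum_jq_j\Pr[\mathrm{Poi}(\nu'q_j)=l]$. This is a probability distribution with mean at most $\nu'$. Also, $\rho_l$ equals $(l+1)/\nu'$ times the coefficient of $\zeta^{l+1}$ in (B.6). Splitting the sum at $J=\lceil\gamma'^{-1/3}\rceil$ gives

$$\|\rho-\tilde\rho\|_1\le J^2\gamma'/\nu'+2\nu'/J\le C\nu'\gamma'^{1/3}.$$

For $\Pi$ as in Lemma B.2, write $f(q)=\Pi(Lq)=\sum_if_iq^i$ and define

$$\hat f(l)=\sum_if_i\,l(l-1)\cdots(l-i+1)/\nu'^i.$$

If $X\sim\mathrm{Poi}(\nu'q)$, then

$$\mathbb E\hat f(X)=f(q),\qquad \mathbb E\hat f(X)^2=\sum_i\frac{f^{(i)}(q)^2}{i!}\Big(\frac q{\nu'}\Big)^i.$$

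The second identity follows by applying $f(\partial_v)f(\partial_w)$ at zero to

$$\mathbb E\big[(1+v/\nu')^X(1+w/\nu')^X\big]=e^{(v+w)q+vwq/\nu'}.$$

For $q\le1/L$, the Markov brothers' inequality bounds the second moment by

$$\sum_i\frac{(4k^4L/\nu')^i}{i!^3}\le\exp\big(3(4k^4L/\nu')^{1/3}\big)\le\exp\big(C(h_G^2/a)^{1/3}\big).$$

The last step uses $k^4L=O(h^3)$ and $h_G^2=h^3/G$.

The difference in (B.4) equals $\sum_l\hat f(l)(\rho_l-\tilde\rho_l)$. By Cauchy–Schwarz, its square is at most

$$C\nu'\gamma'^{1/3}\exp\big(C(h_G^2/a)^{1/3}\big).$$

Since $G\le h^3$, this is at most $h^{-6}$ when $C_3$ is large. Thus (B.4) holds.

**The incorrect block.** Put $\Gamma(\lambda)=\sum_i(1-e^{-\lambda r_i})\in[0,\lambda]$. Taking $\zeta\in[0,1]$ in the incorrect-block version of (B.6) gives $|\Gamma-\tilde\Gamma|\le\gamma'$ on $[0,\nu']$. Since $B(U)=U^{-1}\int_0^\infty e^{-v}\Gamma(vU)\,dv$,

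$$|B(U)-\tilde B(U)|\le\gamma'/U+\int_{\nu'/U}^\infty ve^{-v}\,dv.$$

For $U\le\omega h$, we have $\nu'/U\ge c\sqrt h/\log h$, because $aG\ge(hG)^{3/4}/\log h$. Using $|B-\tilde B|\le1$ for $U\le\sqrt{\gamma'}$, we obtain

$$\int_0^{\omega h}|B-\tilde B|\le(1+\omega h)\sqrt{\gamma'}+o(1)\le\beta.$$

All three bounds in (B.2) hold. The logarithm of the number of groups is $O(\log(1/\gamma))$, which proves (c). □
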